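\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\title{{\sc Adaptive estimation of time-dependent multivariate functions under unknown motion, in polynomial time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation, in Gaussian white noise of intensity $\eps$, of a periodic image of dimension $d\ge2$ that is carried by an unknown flow. The frames have $L^2$-smoothness $s_1$, and the brightness has H\"older smoothness $s_2$ along the trajectories. The flow has bounded compression. Its velocity is bounded and $\beta$-H\"older in space, $0<\beta\le1$, and need not be regular in time. We prove that the minimax $L^2$-risk is of order $\eps^{4s_1/(2s_1+d+b)}$, where $b=\max\{s_1/s_2,\ (s_1\vee1)-\beta\}$. Our main result is a randomized estimator, based on optimal transport of image patches, that runs in polynomial time and adapts to all these parameters, given an upper bound on $s_2$ when it is finite. If $s_1/s_2>(s_1\vee1)-\beta$, it attains the rate of a scene at rest, with no logarithmic loss. Otherwise it is minimax up to a power of $\log(1/\eps)$, or up to a factor $\exp(C\sqrt{\log(1/\eps)})$ when $d=2$ and $\beta=1$. In contrast, whenever $b<1$, every linear estimator and every shrinkage rule in every orthonormal basis loses a power of $\eps$.
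\end{abstract}

\noindent\emph{Keywords:} Adaptivity; Besov spaces; Minimax estimators; Optical flow; Optimal transport; Patch-based denoising; Time-dependent image processing.

\noindent\emph{AMS classifications:} Primary 62G05, 62G20; Secondary 62H35.

\section{Introduction}
\label{sec:intro}

A sequence of noisy images can be denoised much more accurately than any one of its frames, because neighbouring frames show nearly the same scene. The size of this gain was quantified by Chow, Khasminskii and Liptser \cite{CKL} in the model
\begin{equation}\label{model}
dY(t,x)=f(t,x)\,dt\,dx+\eps\,dW(t,x),\qquad t\in T=[0,1],\quad x\in\XX=\RR^d/\ZZ^d,
\end{equation}
where $W$ is a Gaussian white noise on $T\times\XX$ and $\eps\to0$. For functions of smoothness $s_1$ in space and $s_2$ in time, the optimal rate for the squared $L^2$-error is
\begin{equation}\label{static}
\eps^{\frac{4s_1}{2s_1+d+s_1/s_2}} .
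\end{equation}
Bigot and Sapatinas \cite{BS} studied the same rate over Besov-type balls, and proposed block thresholding in a tensor-product wavelet basis in order to attain it adaptively.

\medskip
Both papers measure smoothness in time at a fixed position. In \cite{BS}, the spatial wavelet coefficients are assumed to be equally smooth in time at all resolution levels. This describes a scene at rest. When the scene moves, a detail of size $\rho$ leaves its position in a time of order $\rho$, even if its brightness never changes. The image is then smooth in time along unknown trajectories, as in the optical flow model of Horn and Schunck \cite{HS}. Practical video denoisers exploit this by matching patches between frames \cite{BCM,BKB,DFE}, and it was argued in \cite{BCM} that the motion itself need not be estimated. To our knowledge, it was not known whether such a method, or any polynomial-time method, can recover the rate \eqref{static} when the motion is an unknown nonparametric flow.

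\medskip
We answer this question in dimension $d\ge2$. The frames have smoothness $s_1$ in $L^2$, and $s_2$ now denotes H\"older smoothness along the trajectories. The flow has bounded compression, and its velocity is bounded and $\beta$-H\"older in space, with $0<\beta\le1$. Our results are threefold.
\begin{description}
\item[-] The minimax rate is \eqref{static} with $s_1/s_2$ replaced by $b=\max\{s_1/s_2,(s_1\vee1)-\beta\}$ (Theorems \ref{th:lower} and \ref{th:net}). In particular, if $s_1\le1$, an unknown Lipschitz motion does not change the rate.
\item[-] One polynomial-time estimator attains this rate adaptively, given an upper bound on $s_2$ when it is finite (Theorem \ref{th:main}, the main result). It loses only a constant factor when $s_1/s_2>(s_1\vee1)-\beta$. In the other cases it loses at most a power of $\log(1/\eps)$, except for $d=2$, $\beta=1$, where our bound on the loss is $\exp(C\sqrt{\log(1/\eps)})$. The proof rests on a risk bound that assumes no model of motion at all (Theorem \ref{th:oracle}).
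\item[-] Linear estimators, and shrinkage rules in any orthonormal basis, cannot do better than the rate with $b=1$, even for rigid translations (Theorem \ref{th:bases}). This covers the estimators of \cite{CKL} and \cite{BS}.
\end{description}
For example, take planar images with $s_1=1/2$, a smoothness that allows both edges and texture, carried by a Lipschitz flow without change of brightness. The minimax rate is $\eps^{2/3}$, the same as for a still image observed during the whole of $T$. Our estimator has risk $\eps^{2/3-o(1)}$, whereas thresholding in any orthonormal basis has maximal risk at least $c\,\eps^{1/2}$.

\medskip
The closest statistical results are of three kinds. Rates for patch-based filters were obtained in \cite{ASW,MNB} for still images. Randomly shifted curves were studied in \cite{BG}, and a parametric drift of an image in \cite{Ha}. Finally, a moving image is a composite function, as in \cite{JLT,BB}. Those results use the joint smoothness of the inner map. Here that map is in general no better than Lipschitz in $(t,x)$, so its smoothness alone does not give $b<1$. Moreover, the adaptive estimators of \cite{BB} are not meant to be computable.

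Several ingredients of our estimator have appeared elsewhere. Hierarchical filtering along the motion is used in video coding \cite{Ohm}, and optimal assignment of patches in texture synthesis \cite{GRGH}. The fact that noise affects the matching of $D$-dimensional vectors only through a factor $\sqrt D$ is central in \cite{CD}. The splitting of Gaussian observations is taken from \cite{Ne}.

\medskip
Section \ref{sec:example} explains the idea on an example. Sections \ref{sec:spaces} and \ref{sec:smooth} define the frames, the motions and the resulting classes. Section \ref{sec:lower} gives the lower bounds. Section \ref{sec:upper} constructs a non-adaptive and an adaptive estimator and bounds their risks. Section \ref{sec:concl} discusses the limits of the results, and Section \ref{sec:app} (Appendix) proves four technical lemmas.

\section{A motivating example}
\label{sec:example}

This section is heuristic and is not used in the proofs. Consider a texture with grain size $\rho$ and amplitude $\delta$, carried by a Lipschitz flow. Suppose that $\eps^2\rho^{-d}=\delta^2$, so that the texture would be just visible if all the frames were aligned and averaged. The image is nearly at rest only during a time $\rho$, and an average over such a time has noise energy $\delta^2/\rho$. Between distant times, only a few neighbouring grains move together. Hence two distant frames cannot be aligned directly.

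Over a time $\tau$, however, a patch of side $\rho/\tau$ moves rigidly, up to one grain. It contains $D=\tau^{-d}$ grains. Suppose that the frames have already been aligned and averaged within windows of length $\tau$, which leaves noise energy $\delta^2/\tau$. The mean squared distance between two patches can then be estimated with an error of order
$$
\frac{\delta^2}{\tau}\,D^{-1/2}=\delta^2\tau^{d/2-1}.
$$
For $d\ge2$ this is at most $\delta^2$, for every $\tau\le1$. So one can match large patches over short times, average, and continue with smaller patches over longer times. A selected match need not follow the true motion, but it is about as good as the true one.

Two difficulties remain. If many patches select the same partner, averaging does not reduce the noise uniformly. We prevent this by choosing all the matches jointly, through a transport problem. Also, each round can multiply the earlier errors by a constant. We therefore use few rounds and merge many windows in each.

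\section{Besov balls and motions}
\label{sec:spaces}

Throughout, $d\ge2$. We write $|\cdot|$ for the maximum norm on $\RR^d$ and the induced distance on $\XX$. The norms of $L^2(\XX)$ and $L^2(T\times\XX)$ are $\|\cdot\|$ and $\|\cdot\|_2$, and $f(t)$ stands for $f(t,\cdot)$. A number is \emph{dyadic} if it is an integer power of $2$. A dyadic interval has the form $[j\tau,(j+1)\tau)$, with $j$ an integer and $\tau$ dyadic. Let $E_K$ be the space of real trigonometric polynomials with frequencies in $[-K,K]^d$, and $P_K$ the orthogonal projection onto it.

For $s,A>0$, let $B^s(A)$ be the set of $g\in L^2(\XX)$ such that, for all integers $K\ge1$ and all $y\in\RR^d$,
$$
\|g\|\le A,\qquad \|g-P_Kg\|\le AK^{-s},\qquad \|g(\cdot+y)-g\|\le A|y|^{s\wedge1}.
$$
Up to the value of the radius, this is a ball of the Besov space $B^s_{2,\infty}$ if $s\ne1$, and of the Sobolev space $H^1$ if $s=1$. We shall use that, for $\rho\le1$,
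\begin{equation}\label{bump}
\|\partial^\alpha g\|_\infty\le\rho^{s-n}\ \text{ for all derivatives of order } n\le\lceil s\rceil
\quad\Longrightarrow\quad g\in B^s(C),
\end{equation}
with $C=C(s,d)$. Indeed, such a function satisfies $\|g-P_Kg\|\le C\rho^s\min\{1,(K\rho)^{-\lceil s\rceil}\}$ and $\|g(\cdot+y)-g\|\le C\rho^s\min\{1,|y|/\rho\}$.

A measurable map $\phi:\XX\to\XX$ has \emph{compression at most} $\Lambda$ if the image of Lebesgue measure under $\phi$ has density at most $\Lambda$. Then $\|g\circ\phi\|\le\sqrt\Lambda\,\|g\|$.

\begin{definition}
Let $0<\beta\le1$, $V>0$ and $\Lambda\ge1$. A $(\beta,V,\Lambda)$-motion is a family $(\Phi_t)_{t\in T}$ of homeomorphisms of $\XX$ with two properties. First, $\Phi_t(z)=z+\int_0^tv(u,\Phi_u(z))\,du$ for a Borel field $v:T\times\XX\to\RR^d$ such that
$$
|v(t,x)|\le V,\qquad |v(t,x)-v(t,x')|\le V|x-x'|^\beta .
$$
Second, all the maps $\Phi_{t,t'}=\Phi_{t'}\circ\Phi_t^{-1}$ have compression at most $\Lambda$.
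\end{definition}

For $\beta=1$, the second property follows from the first, with $\Lambda=e^{dV}$. It holds with $\Lambda=1$ for every smooth divergence-free field.

\section{Smoothness assumptions on the moving response function}
\label{sec:smooth}

\begin{definition}
Let $s_1,A_1,A_2>0$ and $0<s_2\le\infty$. The class $\FF=\FF^{s_1,s_2,\beta}(A_1,A_2,V,\Lambda)$ consists of the functions $f$ such that $f(t)\in B^{s_1}(A_1)$ for all $t\in T$, and such that, for some $(\beta,V,\Lambda)$-motion, the curve $G(t)=f(t)\circ\Phi_t$ in $L^2(\XX)$ satisfies the following condition.
\begin{description}
\item[-] If $s_2<\infty$, then $G$ has derivatives of orders $1,\dots,n=\lceil s_2\rceil-1$, with norms at most $A_2$, and $\|G^{(n)}(t)-G^{(n)}(t')\|\le A_2|t-t'|^{s_2-n}$.
\item[-] If $s_2=\infty$, then $G$ is constant.
\end{description}
\end{definition}

The case $s_2=\infty$ is the brightness constancy assumption of \cite{HS}. In that case we put $s_1/s_2=0$, and $\tau^{s_2}=0$ for $\tau\le1$. The motion is in general not determined by $f$.

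Let $R$ be a dyadic integer with $R\ge s_2$; if $s_2=\infty$, any dyadic integer is allowed. By \emph{nodes} of an interval $I\subset T$ of length $\tau$ we mean points $t_j=t_0+j\tau/R\in I$, $0\le j<R$. For $t\in I$, let $w_j$ be the Lagrange weights that recover the value at $t$ of a polynomial of degree less than $R$ from its values at the nodes. Then $\sum_j|w_j|\le R^R$. Taylor's formula for $G$ and the compression bound give, for $f\in\FF$,
\begin{equation}\label{taylor}
\|f(t)-f(t')\circ\Phi_{t,t'}\|\le C|t-t'|^{s_2\wedge1},\qquad
\Big\|f(t)-\sum_jw_j\,f(t_j)\circ\Phi_{t,t_j}\Big\|\le C\tau^{s_2}.
\end{equation}
Here and below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $d$, $R$ and the parameters of $\FF$.

The minimax $L^2$-risk is $\risk_\eps(\FF)=\inf_{\hat f}\sup_{f\in\FF}\EE\|\hat f-f\|_2^2$. To state the results, put
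\begin{equation}\label{defb}
\kappa=s_1\vee1,\qquad b=\max\{s_1/s_2,\ \kappa-\beta\}.
\end{equation}
All the proofs use the same scales. The resolution $\rho$ is the smallest dyadic number not less than $\eps^{2/(2s_1+d+b)}$. The time window $\tau_*$ is the largest dyadic number not exceeding $\rho^b$. The target error is $\delta=\rho^{s_1}$, and the tolerated displacement is $r=\rho^\kappa$. Thus
\begin{equation}\label{scales}
r^{s_1\wedge1}=\delta,\qquad \tau_*^{s_2}\le\delta,\qquad \tau_*\rho^\beta\le r\le\rho\wedge\delta,\qquad
\frac{\eps^2}{\rho^d\tau_*}\asymp\delta^2\asymp\eps^{\frac{4s_1}{2s_1+d+b}} .
\end{equation}

\section{Minimax lower bounds for the $L^2$-risk}
\label{sec:lower}

Fix two smooth functions $\chi$ on $\RR^d$ and $\eta$ on $\RR$, with values in $[0,1]$ and not identically zero. We take $\chi$ radial and supported in the Euclidean ball of radius $1/4$, and $\eta$ supported in $(0,1)$. Let $x_\nu$ run over the grid $\rho\ZZ^d/\ZZ^d$, and write $u=(x-x_\nu)/\rho$ for the local coordinate around $x_\nu$. Put $\eta_m(t)=\eta(t/\tau_*-m)$ for $0\le m<1/\tau_*$.

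\subsection{Arbitrary estimators}

\begin{theo}\label{th:lower}
Let $d\ge2$, $s_1>0$, $0<s_2\le\infty$, $0<\beta\le1$, $A_1,A_2,V>0$ and $\Lambda\ge1$, and let $b$ be given by \eqref{defb}. Then there is $c>0$ such that, for all sufficiently small $\eps$,
$$
\risk_\eps(\FF)\ge c\,\eps^{\frac{4s_1}{2s_1+d+b}} .
$$
\end{theo}

\begin{proof}
We construct a cube $\{f_0+\sum_{\nu,m}\omega_{\nu m}h_{\nu m}:\omega_{\nu m}\in\{0,1\}\}$ in $\FF$, of dimension at least $c\rho^{-d}/\tau_*$. The $h_{\nu m}$ will have disjoint supports and satisfy $\|h_{\nu m}\|_2^2\asymp\delta^2\rho^d\tau_*\asymp\eps^2$. Assouad's lemma \cite[Section 2.7.2]{Ts} then gives $\risk_\eps(\FF)\ge c\,\eps^2\rho^{-d}/\tau_*$, which is the claim by \eqref{scales}.

Suppose first that $s_2<\infty$ and $b=s_1/s_2$. Take $v=0$, $f_0=0$ and $h_{\nu m}=c_1\delta\chi(u)\eta_m(t)$. By \eqref{bump} and $\tau_*^{s_2}\asymp\delta$, the cube lies in $\FF$ if $c_1$ is small.

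In the remaining case $b=\kappa-\beta$, and we keep the brightness constant. Let $\zeta$ be smooth, supported in $(-1/2,1/2)^d$, and equal to the first coordinate on the ball of radius $1/4$. If $s_1\le1$, put $g=\delta\sum_\nu\zeta(u)$ and keep all indices $\nu$. If $s_1>1$, let $g$ be the periodic extension of $\zeta$, and keep the indices for which the ball of radius $\rho/4$ around $x_\nu$ lies in the ball of radius $1/4$ around $0$. In both cases $g\in B^{s_1}(C)$, and at least $c\rho^{-d}$ indices are kept. On each of the corresponding balls, $g$ is an affine function of $x_1$ with slope $\rho^{s_1-\kappa}$.

Put $\vartheta_{\nu m}=c_0\rho^{\kappa-1}\chi(u)\eta_m(t)$. On the ball around a kept point $x_\nu$, let $\Phi_t$ rotate $(u_1,u_2)$ by the angle $\sum_m\omega_{\nu m}\vartheta_{\nu m}$. Elsewhere let $\Phi_t$ be the identity. Since $\chi$ is radial, $\Phi_t$ is a measure-preserving diffeomorphism, and its inverse rotates by the opposite angle. The velocity satisfies
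$$
|v|\le Cc_0\rho^\kappa/\tau_*\le Cc_0\rho^\beta,\qquad |\nabla v|\le Cc_0\rho^{\beta-1}.
$$
So $(\Phi_t)$ is a $(\beta,V,1)$-motion if $c_0\le1$ is small. Now
$$
c_1\,g\circ\Phi_t^{-1}=c_1g+\sum_{\nu,m}\omega_{\nu m}h_{\nu m},\qquad
h_{\nu m}=c_1\rho^{s_1-\kappa+1}\big\{(\cos\vartheta_{\nu m}-1)u_1+u_2\sin\vartheta_{\nu m}\big\}.
$$
The spatial derivatives of order $n$ of $h_{\nu m}$ are at most $Cc_1\delta\rho^{-n}$. By \eqref{bump}, the cube lies in $\FF$ if $c_1$ is small. The two terms in the braces are orthogonal by parity in $u_1$. The second one gives $\|h_{\nu m}\|_2^2\ge c\,\delta^2\rho^d\tau_*$, and the reverse inequality follows from $|h_{\nu m}|\le C\delta$.
\end{proof}

\subsection{Linear estimators and shrinkage in a basis}

A \emph{shrinkage estimator} has the form $\sum_i\lambda_iy_i\psi_i$. Here $(\psi_i)$ is a non-random orthonormal basis of $L^2(T\times\XX)$, $y_i=\int\psi_i\,dY$, and the $\lambda_i\in[0,1]$ are arbitrary functions of all the data. The basis may depend on $\eps$ and on the class. Hard, soft and block thresholding are of this form.

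For an integer $n\ge1$, let $\mathcal T_n$ be the set of functions $g(x-\gamma(t))$ with $g\in B^{s_1}(A_1)$, $\gamma(0)=0$ and $|\gamma^{(i)}|\le V$ for $1\le i\le n$. This is a still scene filmed by a moving camera. Clearly $\mathcal T_n\subset\FF$ for all $s_2$, $\beta$, $A_2$ and $\Lambda$.

\begin{theo}\label{th:bases}
Let $s_1,A_1,V>0$ and $n\ge1$. There is $c>0$, not depending on the basis, such that for all sufficiently small $\eps$, every linear estimator and every shrinkage estimator satisfies
$$
\sup_{f\in\mathcal T_n}\EE\|\hat f-f\|_2^2\ge c\,\eps^{\frac{4s_1}{2s_1+d+1/n}} .
$$
\end{theo}

\begin{proof}
We use random signs to handle all bases at once, as in \cite{Do}. Define $\rho$, $\tau_*$ and $\delta$ with $1/n$ in place of $b$. For independent uniform signs $\xi_\nu$ and $\omega_m$, let $f_{\xi,\omega}$ correspond to
$$
g=c_1\delta\sum_\nu\xi_\nu\chi(u),\qquad \gamma(t)=c_0\rho\sum_m\omega_m\eta_m(t)\,\mathbf e,\qquad \mathbf e=(1,0,\dots,0).
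$$
Since $\tau_*^n\asymp\rho$, we have $f_{\xi,\omega}\in\mathcal T_n$ if $c_1$ and $c_0<1/4$ are small. Moreover,
$$
H:=\tfrac12(f_{\xi,\omega}-f_{\xi,-\omega})=\sum_{\nu,m}\xi_\nu\omega_mh_{\nu m},\qquad
h_{\nu m}=\tfrac12c_1\delta\big\{\chi(u-c_0\eta_m\mathbf e)-\chi(u+c_0\eta_m\mathbf e)\big\}.
$$
The $h_{\nu m}$ have disjoint supports, $\|h_{\nu m}\|_2^2\asymp\eps^2$, and $\sum\|h_{\nu m}\|_2^2\asymp\delta^2$.

The risk of a linear estimator is a constant plus a non-negative quadratic form in $f$. So its maximum on $\mathcal T_n$ is at least its average at $H$. The products $\xi_\nu\omega_m$ are uncorrelated, so this average does not change if they are replaced by independent standard Gaussian variables. It is therefore at least the Gaussian Bayes risk $\sum\eps^2\|h_{\nu m}\|_2^2/(\eps^2+\|h_{\nu m}\|_2^2)\asymp\delta^2$.

Consider now a shrinkage estimator, and put $\alpha_i=\langle f,\psi_i\rangle$. If $\alpha_i\ge0$ and $y_i\le\alpha_i-\eps$, then $|\lambda_iy_i-\alpha_i|\ge\alpha_i\wedge\eps$, whatever the value of $\lambda_i$. The case $\alpha_i<0$ is symmetric. So the risk at $f$ is at least $c\,\mathcal I(f)$, where $\mathcal I(f)=\sum_i\alpha_i^2\wedge\eps^2$. Also $\mathcal I(H)\le\mathcal I(f_{\xi,\omega})+\mathcal I(f_{\xi,-\omega})$.

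Let $X_i=\langle H,\psi_i\rangle$. By Bessel's inequality, $\EE X_i^2=\sum_{\nu,m}\langle h_{\nu m},\psi_i\rangle^2\le C\eps^2$. Khintchine's inequality in $\xi$, followed by Minkowski's and Khintchine's inequalities in $\omega$, gives $\EE X_i^4\le9(\EE X_i^2)^2$. By the Paley--Zygmund inequality, $X_i^2\ge\frac12\EE X_i^2$ with probability at least $1/36$. Hence $\EE(X_i^2\wedge\eps^2)\ge c\,\EE X_i^2$. Summing over $i$, we obtain $\EE\,\mathcal I(H)\ge c\sum\|h_{\nu m}\|_2^2\ge c\,\delta^2$.
\end{proof}

\section{Minimax upper bounds for the $L^2$-risk}
\label{sec:upper}

\subsection{A non-adaptive estimator}

We first show that Theorem \ref{th:lower} is sharp. The estimator used for this is least squares over a net of exponential size.

\begin{theo}\label{th:net}
Under the assumptions of Theorem \ref{th:lower}, there is $C>0$ such that, for all sufficiently small $\eps$,
$$
\risk_\eps(\FF)\le C\,\eps^{\frac{4s_1}{2s_1+d+b}} .
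$$
\end{theo}

\begin{proof}
By Lemma \ref{lem:ls} and \eqref{scales}, it suffices to find a $C\delta$-net of $\FF$ of log-cardinality at most $C\rho^{-d}/\tau_*$. We use two classical entropy bounds. The unit ball of the $\beta$-H\"older functions on $\XX$ has an $a$-net in the supremum norm of log-cardinality at most $Ca^{-d/\beta}$, for every $a>0$ \cite{KT}. The ball $B^{s_1}(A_1)$ has a $\delta$-net in $L^2(\XX)$ of log-cardinality at most $C\delta^{-d/s_1}=C\rho^{-d}$ \cite{ET}.

Let $f\in\FF$ have velocity $v$, and let $\mathcal A_a$ denote spatial averaging over cubes of radius $a$. The field $\mathcal A_\rho v$ satisfies the same bounds as $v$, is within $V\rho^\beta$ of $v$, and is $C\rho^{\beta-1}$-Lipschitz. Let $\Psi_{t,t'}$ be its flow. Since $\tau_*\le\rho^{1-\beta}$, Gronwall's lemma shows that, for $|t-t'|\le\tau_*$, the map $\Psi_{t,t'}$ is $C$-Lipschitz and
\begin{equation}\label{moll}
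|\Psi_{t,t'}-\Phi_{t,t'}|\le C\tau_*\rho^\beta\le Cr .
\end{equation}
Integrating the velocity along trajectories, we see that the displacement $\Psi_{t,t'}-\mathrm{id}$ has $\beta$-H\"older norm at most $C|t-t'|$.

Fix an integer $\bar n$ with $2^{\bar n}\ge R$ and $2^{-\bar n}\tau_*\le r$. For $0\le n\le\bar n$, consider each dyadic interval $[t,t')$ of length $2^{-n}\tau_*$. Approximate the displacements of $\Psi_{t,t'}$ and $\Psi_{t',t}$, within $2^{-n/4}r$, by elements of a fixed net. Since $\tau_*/r\le\rho^{-\beta}$ and $d/\beta\ge2$, the logarithm of the total number of choices is at most
$$
C\sum_{n\ge0}\frac{2^n}{\tau_*}\Big(\frac{2^{-3n/4}\tau_*}{r}\Big)^{d/\beta}
\le\frac{C}{\rho^d\tau_*}\sum_{n\ge0}2^{-n/2}\le\frac{C}{\rho^d\tau_*}.
$$
In each dyadic interval $I$ of length $\tau_*$, take the nodes $t_j=\inf I+j\tau_*/R$, and approximate $f(t_j)$ within $\delta$ by an element $h_j$ of a fixed net. This adds at most $C\rho^{-d}/\tau_*$ to the logarithm.

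Let $t\in I$, and let $\bar t$ be $t$ rounded down to a multiple of $2^{-\bar n}\tau_*$. The interval between $\bar t$ and $t_j$ is a union of dyadic intervals, with at most two of each length. Let $\phi_{t,j}$ be the composition of the corresponding approximate maps. Replace its factors by the exact ones, one at a time, starting from the last one applied. Each error is then propagated by an exact flow map, which is $C$-Lipschitz. Hence $|\phi_{t,j}-\Psi_{\bar t,t_j}|\le C\sum_n2^{-n/4}r\le Cr$. With $|t-\bar t|\le r$ and \eqref{moll}, this gives $|\phi_{t,j}-\Phi_{t,t_j}|\le C_0r$ for a constant $C_0$. By \eqref{taylor}, Lemma \ref{lem:disp}(i) and \eqref{scales},
$$
\Big\|f(t)-\sum_jw_j\,(\mathcal A_{C_0r}h_j)\circ\phi_{t,j}\Big\|\le C(\tau_*^{s_2}+\delta+r^{s_1\wedge1})\le C\delta .
$$
The approximating function depends only on the choices counted above, which completes the proof.
\end{proof}

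\subsection{The patch transport estimator}
\label{sec:est}

The estimator depends only on $d$, $\eps$ and a dyadic integer $R$. Put $L=\lceil\log_2(1/\eps)\rceil$ and $N=2^{(d+2)L}$, and let $\GG=N^{-1}\ZZ^d/\ZZ^d$ be the pixel grid. We give $\RR^\GG$ the norm $\|h\|^2=N^{-d}\sum_xh(x)^2$. For $K\le2^L$, restriction to $\GG$ embeds $E_K$ isometrically in $\RR^\GG$, and we also write $P_K$ for the orthogonal projection of $\RR^\GG$ onto $E_K$.

A \emph{tuning} $\theta$ consists of an integer $0\le k\le\sqrt L+1$, which is the number of rounds, and of dyadic numbers
$$
K,\bar\Lambda\in[1,2^L],\qquad 2^{-4L}\le\tau_0<\dots<\tau_k\le1,\qquad \ell_1,\dots,\ell_k\in[1/K,1],
$$
such that $B_i:=\tau_i/\tau_{i-1}\ge R$. The set $\Theta$ of tunings satisfies $\log\#\Theta\le C\sqrt L\log L$. Fix $\theta\in\Theta$, and let $T_0=\tau_0\ZZ\cap[0,1)$. An \emph{array} is a family $Z=(Z_t)_{t\in T_0}$ of elements of $E_K$.

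\medskip\noindent\emph{Plans.}
Consider round $i$ and a time $t\in T_0$, and let $I$ be the dyadic interval of length $\tau_i$ containing $t$. Put
$$
t_{aj}=\inf I+a\tau_{i-1}+j\tau_i/R,\qquad 0\le a<B_i/R,\quad 0\le j<R .
$$
These are the left endpoints of the $B_i$ dyadic subintervals of $I$ of length $\tau_{i-1}$. For each $a$, they are nodes of $I$. Let $w_{aj}$ be their Lagrange weights at $t$.

Let $Q=\GG\cap[0,\ell_i)^d$, and let $\langle\cdot,\cdot\rangle_Q$ be the inner product given by averaging over $Q$. For positions $\mathbf z=(z,z_0,\dots,z_{R-1})\in\GG^{R+1}$, the \emph{patch residual} of an array $Z$ is
$$
D_{\mathbf z}Z(y)=Z_t(z+y)-\sum_jw_{aj}Z_{t_{aj}}(z_j+y),\qquad y\in Q.
$$
It depends also on $(i,t,a)$. A \emph{plan} is a probability distribution $\pi$ of $\mathbf z$ such that
$$
\pi(z=x)=N^{-d},\qquad \pi(z_j=x)\le\bar\Lambda N^{-d}\qquad\text{for all }x\in\GG\text{ and all }j .
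$$
Draw $\mathbf z$ from $\pi$ and, independently, $y$ uniformly from $Q$. Define linear operators on $\RR^\GG$ by
$$
U_jh(x)=\EE_\pi\big[h(z_j+y)\mid z+y=x\big].
$$
The point $z+y$ is uniform, and $z_j+y$ has density at most $\bar\Lambda$ with respect to the uniform law. So Jensen's inequality gives
\begin{equation}\label{jensen}
\|U_jh\|^2\le\bar\Lambda\|h\|^2,\qquad
\Big\|Z_t-\sum_jw_{aj}U_jZ_{t_{aj}}\Big\|^2\le\EE_\pi\|D_{\mathbf z}Z\|_Q^2 .
\end{equation}

\medskip\noindent\emph{Averaging.}
Suppose that a plan is given for each $(i,t,a)$, with operators $U_{aj}$. An observation $Y$ then produces arrays $Z^0,\dots,Z^k$, linearly, through
\begin{equation}\label{rec}
Z^0_t=P_K\Big(\frac1{\tau_0}\int_t^{t+\tau_0}dY\Big),\qquad
Z^i_t=\frac R{B_i}\sum_a\sum_jw_{aj}\,P_KU_{aj}Z^{i-1}_{t_{aj}} .
\end{equation}
The first formula means that $\langle Z^0_t,h\rangle=\tau_0^{-1}\int_{[t,t+\tau_0)\times\XX}h\,dY$ for all $h\in E_K$.

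\medskip\noindent\emph{Choice of the plans.}
If $W_1,\dots,W_m$ are simulated independent white noises with average $\bar W$, then the processes $Y+\sqrt m\,\eps(W_l-\bar W)$ are independent copies of \eqref{model} with noise level $\sqrt m\,\eps$. In this way we split $Y$ into two copies $Y'$ and $Y''$. For each $\theta$, we split $Y'$ further into $Y_1,\dots,Y_{2k+1}$.

The plans are chosen round by round. In round $i$, use the plans of the earlier rounds to compute $Z^{i-1}$ from $Y_{2i-1}$ and from $Y_{2i}$. Call the two arrays $Z'$ and $Z''$. For each $(t,a)$, choose a plan $\hat\pi$ that solves, within an additive error $\eps^2$, the linear programme
\begin{equation}\label{LP}
\min_\pi\ \EE_\pi\,\langle D_{\mathbf z}Z',D_{\mathbf z}Z''\rangle_Q .
\end{equation}
For $R=1$ this is an optimal transport problem between the patches of two frames. There is no restriction on the distance between matched patches.

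\medskip\noindent\emph{Output.}
Compute $Z^k$ from $Y_{2k+1}$, and let $\hat f_\theta$ equal $Z^k_t$ on $[t,t+\tau_0)$, for $t\in T_0$. The final estimator $\hat f$ is a minimizer of $\|\hat f_\theta\|_2^2-2\int\hat f_\theta\,dY''$ over $\theta\in\Theta$.

\subsection{A risk bound without a model of motion}

For a function $f$ and a given $\bar\Lambda$, define the \emph{patch modulus}
$$
\Omega_f(\tau,\ell)^2=\sup\ \inf_{(z,z_0,\dots,z_{R-1})}\ \sup_{|y|\le\ell}\ \EE\Big|f(t,z+y)-\sum_jw_jf(t_j,z_j+y)\Big|^2 .
$$
The first supremum is over intervals $I$ of length $\tau$, times $t\in I$ and nodes $(t_j)$ of $I$. The infimum is over random vectors in $\XX^{R+1}$ such that $z$ is uniform and each $z_j$ has density at most $\bar\Lambda$. For $R=\bar\Lambda=1$, this is a Wasserstein-type distance between the patch distributions of nearby frames. Put also
$$
\Omega_0=\sup_t\|f(t)-P_Kf(t)\|+\sup_{|t-t'|\le\tau_0}\|f(t)-f(t')\| .
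$$

\begin{theo}\label{th:oracle}
Let $0<\eps\le1/2$ and $\theta\in\Theta$, and let $f$ be any measurable function with $\sup_t\|f(t)\|\le A$. Then
$$
\sup_{0\le t<1}\EE\|\hat f_\theta(t)-f(t)\|^2\le C^{k+1}\bigg[\Omega_0^2+\frac{\eps^2K^d}{\tau_k}
+\sum_{i=1}^k\Big\{\Omega_f(\tau_i,\ell_i)^2+\frac{L\eps^2}{\tau_{i-1}}\Big(\frac K{\ell_i}\Big)^{d/2}\Big\}\bigg],
$$
where $C$ depends only on $d$, $R$, $A$ and $\bar\Lambda$.
\end{theo}

\begin{proof}
\emph{Step 1: the noise.} Condition on $Y_1,\dots,Y_{2i}$, which determine the plans of rounds $1,\dots,i$. Apply \eqref{rec} to any later copy. The result is $Z^i=S^i+\xi^i$, where $S^i$ is the array produced by noiseless data and $\xi^i$ is a centred Gaussian array. We claim that $\xi^i_t$ depends only on the noise in the dyadic interval of length $\tau_i$ containing $t$, and that
\begin{equation}\label{cov}
\var\langle\xi^i_t,h\rangle\le\sigma_i^2\|h\|^2\quad(h\in\RR^\GG),\qquad
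\sigma_i^2=(R^{2R+1}\bar\Lambda)^i\,\frac{(4k+2)\eps^2}{\tau_i}.
\end{equation}
This is clear for $i=0$. In the induction step, the variables $\xi^{i-1}_{t_{aj}}$ depend on disjoint time intervals, so they are independent. By \eqref{jensen}, the variance is at most
$$
\Big(\frac R{B_i}\Big)^2\sum_{a,j}w_{aj}^2\,\bar\Lambda\,\sigma_{i-1}^2\|h\|^2\le\frac{R^{2R+1}\bar\Lambda}{B_i}\,\sigma_{i-1}^2\|h\|^2=\sigma_i^2\|h\|^2 .
$$
Evaluation at a point is a linear form on $E_K$ with squared norm $(2K+1)^d$. So \eqref{cov} also gives $\EE\,\xi^i_t(x)^2\le(2K+1)^d\sigma_i^2$ for every $x$.

\medskip
\emph{Step 2: the matching costs.} Fix $(i,t,a,\mathbf z)$ and condition on $Y_1,\dots,Y_{2i-2}$. Then $D_{\mathbf z}Z'$ and $D_{\mathbf z}Z''$ are independent Gaussian vectors, with the same mean $D_{\mathbf z}S^{i-1}$ and the same covariance operator $\Sigma$ with respect to $\langle\cdot,\cdot\rangle_Q$. The restriction of a function on $\GG$ to a translate of $Q$ has operator norm $\ell_i^{-d/2}$, from $\|\cdot\|$ to $\|\cdot\|_Q$. Step 1 and the triangle inequality therefore give
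$$
\|\Sigma\|_{\rm op}\le C\sigma_{i-1}^2\ell_i^{-d},\qquad \tr\Sigma\le C\sigma_{i-1}^2K^d .
$$
No independence between the $R+1$ terms of $D_{\mathbf z}$ is needed here.

There are at most $2^{CL}$ quadruples $(i,t,a,\mathbf z)$. Apply Lemma \ref{lem:dev} to each, with $x$ a large multiple of $L$, and recall that $1/\ell_i\le K$. We obtain an event $\mathcal E$ of probability at least $1-\eps^2$ on which, for all of them,
\begin{equation}\label{cost}
\Big|\langle D_{\mathbf z}Z',D_{\mathbf z}Z''\rangle_Q-\|D_{\mathbf z}S^{i-1}\|_Q^2\Big|\le\tfrac12\|D_{\mathbf z}S^{i-1}\|_Q^2+\Delta_i,
\qquad \Delta_i=CL\sigma_{i-1}^2\Big(\frac K{\ell_i}\Big)^{d/2}.
\end{equation}
We may assume that $\Delta_i\ge\eps^2$. On $\mathcal E$, the definition of $\hat\pi$ and \eqref{cost} imply that, for every plan $\pi$,
\begin{equation}\label{planoracle}
\EE_{\hat\pi}\|D_{\mathbf z}S^{i-1}\|_Q^2\le3\,\EE_\pi\|D_{\mathbf z}S^{i-1}\|_Q^2+6\Delta_i .
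\end{equation}

\medskip
\emph{Step 3: a comparison plan.} Let $g$ be the array $g_t=P_Kf(t)$, and put $e_i=\max_{t\in T_0}\|S^i_t-g_t\|$. Then $e_0\le\Omega_0$. For given $(i,t,a)$, take an admissible random vector in the definition of the patch modulus whose root mean square error is at most $\Omega_f(\tau_i,\ell_i)+\eps$ for all $|y|\le\ell_i$. Rounding its coordinates down to $\GG$ gives a plan $\pi$.

We change the patch residual in three steps, and bound the effect on its root mean square. Replacing $f$ by $g$ costs at most $C\Omega_0$, because of the density bounds. The rounding costs at most $C\eps$, because $\|\nabla g_t\|_\infty\le CK^{1+d/2}A\le C\eps N$. Replacing $g$ by $S^{i-1}$ costs at most $Ce_{i-1}$, again because of the density bounds. Hence
\begin{equation}\label{compare}
\big(\EE_\pi\|D_{\mathbf z}S^{i-1}\|_Q^2\big)^{1/2}\le\Omega_f(\tau_i,\ell_i)+C(\Omega_0+\eps+e_{i-1}).
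\end{equation}

\medskip
\emph{Step 4: conclusion.} Since $S^{i-1}_t\in E_K$, the difference $S^i_t-S^{i-1}_t$ is the average over $a$ of
$$
P_K\Big(\sum_jw_{aj}U_{aj}S^{i-1}_{t_{aj}}-S^{i-1}_t\Big).
$$
By \eqref{jensen}, \eqref{planoracle} and \eqref{compare}, we have on $\mathcal E$
$$
e_i\le C\big(e_{i-1}+\Omega_0+\Omega_f(\tau_i,\ell_i)+\sqrt{\Delta_i}\,\big).
$$
Iterating, $e_k^2\le C^{k+1}\big[\Omega_0^2+\sum_i\{\Omega_f(\tau_i,\ell_i)^2+\Delta_i\}\big]$ on $\mathcal E$. For arbitrary plans, \eqref{jensen} and \eqref{rec} give $e_k\le C^{k+1}$. So the complement of $\mathcal E$ contributes at most $C^{k+1}\eps^2$ to $\EE e_k^2$. The copy $Y_{2k+1}$ is independent of all the plans, so Step 1 yields
$$
\EE\|\hat f_\theta(t)-f(t)\|^2\le3\big\{\Omega_0^2+\EE e_k^2+(2K+1)^d\sigma_k^2\big\}.
$$
Since $\sigma_i^2\le C^{k+1}\eps^2/\tau_i$, the theorem follows.
\end{proof}

\subsection{Adaptive estimation in polynomial time}

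We can now prove the main result.

\begin{theo}\label{th:main}
Let $d\ge2$ and let $R$ be a dyadic integer. For fixed $d$ and $R$, the randomized estimator $\hat f$ of Section \ref{sec:est} is computed in time polynomial in $1/\eps$. Let $s_1>0$, $s_2\in(0,R]\cup\{\infty\}$, $0<\beta\le1$, $A_1,A_2,V>0$ and $\Lambda\ge1$, and let $b$ be given by \eqref{defb}. Then there is $C>0$ such that, for all sufficiently small $\eps$,
$$
\sup_{f\in\FF}\EE\|\hat f-f\|_2^2\le C\,\eps^{\frac{4s_1}{2s_1+d+b}}\times
\begin{cases}
1&\text{if } s_1/s_2>(s_1\vee1)-\beta,\\[2pt]
\{\log(1/\eps)\}^{C}&\text{if } s_1/s_2\le(s_1\vee1)-\beta\text{ and }d>2\beta,\\[2pt]
\exp\{C\sqrt{\log(1/\eps)}\}&\text{if } s_1/s_2\le(s_1\vee1)-\beta,\ d=2\text{ and }\beta=1 .
\end{cases}
$$
\end{theo}

\begin{proof}
\emph{Running time.} The estimator uses $2^{CL}$ linear functionals of $Y$, and $\#\Theta\le2^{CL}$. Each tuning requires at most $k\tau_0^{-2}$ programmes \eqref{LP}, each with $N^{d(R+1)}$ variables and rational constraints. Because of the tolerance $\eps^2$, their costs can be rounded to multiples of $2^{-2L-2}$, after which a polynomial-time algorithm for linear programming applies. All other steps are linear algebra in dimension at most $2^{CL}$. As usual, we count arithmetic operations on the observations and draws of Gaussian variables at unit cost.

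\medskip
\emph{Reduction to one tuning.} Apply Lemma \ref{lem:ls} conditionally on the estimators $\hat f_\theta$. This gives
$$
\EE\|\hat f-f\|_2^2\le C\min_{\theta\in\Theta}\EE\|\hat f_\theta-f\|_2^2+C\eps^2L .
$$
The last term is $o(\delta^2)$, so it suffices to find one good tuning.

Take $K=1/\rho$, and let $\bar\Lambda$ be the smallest dyadic number not less than $\Lambda$. Put
$$
\lambda=\frac d{2\beta}\ge1,\qquad \mu=b-(\kappa-\beta)\in[0,b].
$$
The first case of the theorem is $\mu>0$. Let $q$ be an integer with $2+\log_2R\le q\le L+1$, to be chosen below. We set $\tau_i=2^{-n_i}\tau_*$, where the integers $n_i$ are generated backwards by
\begin{equation}\label{ladder}
n_k=0,\qquad n_{i-1}=\lfloor\lambda n_i\rfloor+q .
\end{equation}
The recursion stops at the first window that does not exceed $r$. This window is $\tau_0$, and this determines $k$; if $\tau_*\le r$, then $k=0$. For $i\ge1$, let $\ell_i$ be the largest dyadic number not exceeding $(r/\tau_i)^{1/\beta}$.

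For $i\ge1$ we have $r<\tau_i\le\tau_*\le r\rho^{-\beta}$, and so $\rho\le\ell_i\le1$. Since $\rho^{d+b}\ge\eps^2$, we have $K\le2^L$. If $k\ge1$, then
\begin{equation}\label{count}
(k-1)q\le n_1\le\beta\log_2(1/\rho)\le L .
\end{equation}
Hence $\tau_0\ge2^{-q}\rho^{d/2}\tau_*\ge2^{-q-1}\eps^2\ge2^{-4L}$ for small $\eps$. Thus we have defined a tuning, provided that $k\le\sqrt L+1$.

\medskip
\emph{Approximation terms.} Let $f\in\FF$. We have $|\Phi_{t,t'}-\mathrm{id}|\le V|t-t'|$ and $\tau_0\le r\wedge\tau_*$. So \eqref{taylor}, Lemma \ref{lem:disp}(ii) and \eqref{scales} give
$$
\Omega_0\le C\big(\delta+\tau_0^{s_1\wedge1}+\tau_0^{s_2\wedge1}\big)\le C\delta .
$$
To bound $\Omega_f(\tau_i,\ell_i)$, take $z$ uniform and $z_j=\Phi_{t,t_j}(z)$, and fix $|y|\le\ell_i$. Since $\tau_i\le\rho^{1-\beta}\le\ell_i^{1-\beta}$, Lemma \ref{lem:rigid} shows that the maps $z\mapsto\Phi_{t,t_j}(z)+y$ and $z\mapsto\Phi_{t,t_j}(z+y)$ differ by at most $C\tau_i\ell_i^\beta\le Cr$. Both have compression at most $\Lambda$. By Lemma \ref{lem:disp}(ii) and \eqref{taylor},
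$$
\Omega_f(\tau_i,\ell_i)\le C\big(r^{s_1\wedge1}+\tau_i^{s_2}\big)\le C\delta .
$$

\medskip
\emph{Stochastic terms.} By \eqref{scales}, $\eps^2K^d/\tau_k\le C\delta^2$. Next,
$$
\rho/\ell_i\le2(\tau_i\rho^{\beta-\kappa})^{1/\beta}\le2(2^{-n_i}\rho^\mu)^{1/\beta}.
$$
Therefore, by \eqref{ladder},
$$
\frac{L\eps^2}{\tau_{i-1}}\Big(\frac K{\ell_i}\Big)^{d/2}
=\frac{L\eps^2}{\rho^d\tau_*}\,2^{n_{i-1}}\Big(\frac\rho{\ell_i}\Big)^{d/2}
\le CL\delta^2\rho^{\lambda\mu}2^{n_{i-1}-\lambda n_i}\le CL\delta^2\rho^\mu2^q .
$$
Theorem \ref{th:oracle} now gives, uniformly over $f\in\FF$,
\begin{equation}\label{final}
\EE\|\hat f_\theta-f\|_2^2\le C^{k+1}\delta^2\big(1+L\rho^\mu2^q\big).
\end{equation}

\medskip
\emph{Choice of $q$.} If $\mu>0$, take $q=\lceil\frac\mu2\log_2(1/\rho)\rceil$. By \eqref{count}, $k\le1+2/\mu$. Also $L\rho^\mu2^q\le2L\rho^{\mu/2}\to0$. So \eqref{final} is at most $C\delta^2$.

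If $\mu=0$ and $\lambda>1$, take $q=2+\log_2R$. Then $n_{i-1}\ge\lambda n_i+1$, and $n_1\le L$ forces $k\le2+\log L/\log\lambda$. So \eqref{final} is at most $L^C\delta^2$.

If $\mu=0$ and $\lambda=1$, which means $d=2$ and $\beta=1$, take $q=\lceil\sqrt L\rceil$. By \eqref{count}, $k\le\sqrt L+1$. So \eqref{final} is at most $e^{C\sqrt L}\delta^2$.

In all three cases, the conditions $2+\log_2R\le q\le L+1$ and $k\le\sqrt L+1$ hold for small $\eps$. This completes the proof.
\end{proof}

\section{Concluding remarks}
\label{sec:concl}

We have determined the minimax rate for images of $L^2$-smoothness $s_1$ carried by an unknown flow with bounded compression and H\"older or Lipschitz velocity, in dimension $d\ge2$. The rate \eqref{static} of a scene at rest survives exactly when $s_1/s_2\ge(s_1\vee1)-\beta$. When this inequality is strict, patch matching attains it adaptively and in polynomial time. In the remaining cases it attains the minimax rate up to a factor $\eps^{-o(1)}$. When $b<1$, shrinkage in an orthonormal basis cannot do this. For the tuning constructed in the last proof, Theorem \ref{th:oracle} gives the same bounds frame by frame, which is the type of loss used in \cite{CKL}.

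Three questions are left open.

\medskip\noindent
[{\tt Computation}] We do not know whether the extra factors in the last two cases of Theorem \ref{th:main} can be removed in polynomial time. The degree of our polynomial is large, and we have made no numerical study.

\medskip\noindent
[{\tt Smoothness Assumption}] Besov balls with integrability index below $2$, such as those in \cite{BS}, are covered only through their embedding in the balls $B^{s}(A)$. We do not claim optimality on these smaller classes. Nor have we determined the further gain from velocities smoother than Lipschitz when $s_1>1$.

\medskip\noindent
[{\tt Occlusions}] Our motions are homeomorphisms, so objects do not hide one another. Theorem \ref{th:oracle} still applies when they do, but optimal rates would presumably require time windows that vary with the position.

\section{Appendix}
\label{sec:app}

\subsection{Displacements of frames and patches}

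Recall that $\mathcal A_ah(x)$ is the average of $h(x+y)$ over $|y|\le a$.

\begin{lemma}\label{lem:disp}
Let $g\in B^s(A)$. Let $\phi,\phi':\XX\to\XX$ be measurable maps with $|\phi-\phi'|\le a$, and let $\phi$ have compression at most $\Lambda$. Then, with $C=C(d,A,\Lambda)$:
\begin{description}
\item[(i)] $\|(\mathcal A_ah)\circ\phi'-g\circ\phi\|\le C(\|h-g\|+a^{s\wedge1})$ for every $h\in L^2(\XX)$;
\item[(ii)] if $\phi'$ also has compression at most $\Lambda$, then $\|g\circ\phi'-g\circ\phi\|\le Ca^{s\wedge1}$.
\end{description}
\end{lemma}

\begin{proof}
The cube of radius $a$ around $\phi'(x)$ lies in the cube of radius $2a$ around $\phi(x)$. So $|\mathcal A_ah(\phi'(x))-g(\phi(x))|$ is at most $2^d$ times the average of $|h(\phi(x)+y)-g(\phi(x))|$ over $|y|\le2a$. For each such $y$, the last function has norm at most
$$
\sqrt\Lambda\,\|h(\cdot+y)-g\|\le\sqrt\Lambda\,\big\{\|h-g\|+A(2a)^{s\wedge1}\big\}.
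$$
Minkowski's inequality gives (i). For (ii), apply (i) with $h=g$ to the pairs $(\phi,\phi')$ and $(\phi',\phi')$.
\end{proof}

\begin{lemma}\label{lem:rigid}
For a $(\beta,V,\Lambda)$-motion, if $|y|\le\ell$ and $|t-t'|\le\tau\le\ell^{1-\beta}$, then
$$
|\Phi_{t,t'}(z+y)-\Phi_{t,t'}(z)-y|\le Ve^V\tau\ell^\beta .
$$
\end{lemma}

\begin{proof}
Assume that $t\le t'$; the other case is symmetric. Lift the trajectories to $\RR^d$, and put $F(u)=|\Phi_{t,u}(z+y)-\Phi_{t,u}(z)-y|$. For $t\le u\le t'$,
$$
F(u)\le V\int_t^u(\ell+F)^\beta\le V\tau\ell^\beta+V\ell^{\beta-1}\int_t^uF .
$$
Gronwall's lemma and $\tau\ell^{\beta-1}\le1$ give the result.
\end{proof}

\subsection{Two Gaussian inequalities}

\begin{lemma}\label{lem:dev}
Let $X'$ and $X''$ be independent Gaussian vectors in a Euclidean space, both with mean $m$ and covariance operator $\Sigma$. For every $x>0$, with probability at least $1-6e^{-x}$,
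$$
\big|\langle X',X''\rangle-\|m\|^2\big|\le\tfrac12\|m\|^2+2\sqrt{x\|\Sigma\|_{\rm op}\tr\Sigma}+4x\|\Sigma\|_{\rm op}.
$$
\end{lemma}

\begin{proof}
Write $X'=m+\xi'$ and $X''=m+\xi''$. The variable $\langle m,\xi'+\xi''\rangle$ is Gaussian with variance at most $2\|m\|^2\|\Sigma\|_{\rm op}$. With probability at least $1-2e^{-x}$, its absolute value is at most
$$
2\|m\|\sqrt{x\|\Sigma\|_{\rm op}}\le\tfrac12\|m\|^2+2x\|\Sigma\|_{\rm op}.
$$
Next, $4\langle\xi',\xi''\rangle=\|\xi'+\xi''\|^2-\|\xi'-\xi''\|^2$, and both vectors on the right have covariance $2\Sigma$. By \cite[Lemma 1]{LM}, each of the two squared norms is within $4\sqrt{x\tr\Sigma^2}+4x\|\Sigma\|_{\rm op}$ of $2\tr\Sigma$, with probability at least $1-2e^{-x}$. It remains to use $\tr\Sigma^2\le\|\Sigma\|_{\rm op}\tr\Sigma$.
\end{proof}

The last lemma is the standard bound for least squares over a finite set.

\begin{lemma}\label{lem:ls}
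In model \eqref{model}, let $\hat h$ minimize $\|h\|_2^2-2\int h\,dY$ over a finite non-random set $\mathcal N\subset L^2(T\times\XX)$. Then, with an absolute constant $C$,
$$
\EE\|\hat h-f\|_2^2\le2\min_{h\in\mathcal N}\|h-f\|_2^2+C\eps^2\log(2\#\mathcal N).
$$
\end{lemma}

\begin{proof}
Let $h^*$ attain the minimum on the right. Let $\xi$ be the maximum of $|\int(h-h^*)\,dW|/\|h-h^*\|_2$ over $h\in\mathcal N\setminus\{h^*\}$, so that $\EE\xi^2\le C\log(2\#\mathcal N)$. By the definition of $\hat h$,
$$
\|\hat h-f\|_2^2-\|h^*-f\|_2^2\le2\eps\xi\,\big(\|\hat h-f\|_2+\|h^*-f\|_2\big).
$$
Hence $\|\hat h-f\|_2\le\|h^*-f\|_2+2\eps\xi$, and the lemma follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ASW} Arias-Castro, E., Salmon, J. and Willett, R. (2012). Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods. \emph{SIAM J. Imaging Sci.} 5, 944--992.

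\bibitem{BB} Baraud, Y. and Birg\'e, L. (2014). Estimating composite functions by model selection. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 50, 285--314.

\bibitem{BG} Bigot, J. and Gadat, S. (2010). A deconvolution approach to estimation of a common shape in a shifted curves model. \emph{Ann. Statist.} 38, 2422--2464.

\bibitem{BS} Bigot, J. and Sapatinas, T. (2012). Nonparametric adaptive time-dependent multivariate function estimation. arXiv:1210.7640.

\bibitem{BKB} Boulanger, J., Kervrann, C. and Bouthemy, P. (2007). Space-time adaptation for patch-based image sequence restoration. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 29, 1096--1102.

\bibitem{BCM} Buades, A., Coll, B. and Morel, J.-M. (2005). Denoising image sequences does not require motion estimation. In \emph{IEEE Conference on Advanced Video and Signal Based Surveillance}, 70--74.

\bibitem{CKL} Chow, P.-L., Khasminskii, R. and Liptser, R. (2001). On estimation of time dependent spatial signal in Gaussian white noise. \emph{Stochastic Process. Appl.} 96, 161--175.

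\bibitem{CD} Collier, O. and Dalalyan, A. S. (2016). Minimax rates in permutation estimation for feature matching. \emph{J. Mach. Learn. Res.} 17.

\bibitem{DFE} Dabov, K., Foi, A. and Egiazarian, K. (2007). Video denoising by sparse 3D transform-domain collaborative filtering. In \emph{15th European Signal Processing Conference}.

\bibitem{Do} Donoho, D. L. (1993). Unconditional bases are optimal bases for data compression and for statistical estimation. \emph{Appl. Comput. Harmon. Anal.} 1, 100--115.

\bibitem{ET} Edmunds, D. E. and Triebel, H. (1996). \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press.

\bibitem{GRGH} Gutierrez, J., Rabin, J., Galerne, B. and Hurtut, T. (2017). Optimal patch assignment for statistically constrained texture synthesis. In \emph{Scale Space and Variational Methods in Computer Vision}. Springer.

\bibitem{Ha} Hartmann, A., Huckemann, S., Dannemann, J., Laitenberger, O., Geisler, C., Egner, A. and Munk, A. (2016). Drift estimation in sparse sequential dynamic imaging, with application to nanoscale fluorescence microscopy. \emph{J. R. Stat. Soc. Ser. B} 78, 563--587.

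\bibitem{HS} Horn, B. K. P. and Schunck, B. G. (1981). Determining optical flow. \emph{Artificial Intelligence} 17, 185--203.

\bibitem{JLT} Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. \emph{Ann. Statist.} 37, 1360--1404.

\bibitem{KT} Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, no.~2, 3--86.

\bibitem{LM} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.

\bibitem{MNB} Maleki, A., Narayan, M. and Baraniuk, R. G. (2012). Suboptimality of nonlocal means for images with sharp edges. \emph{Appl. Comput. Harmon. Anal.} 33, 370--387.

\bibitem{Ne} Nemirovski, A. (2000). Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}, Lecture Notes in Math. 1738. Springer.

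\bibitem{Ohm} Ohm, J.-R. (1994). Three-dimensional subband coding with motion compensation. \emph{IEEE Trans. Image Process.} 3, 559--571.

\bibitem{Ts} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\end{thebibliography}

\end{document}
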